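# A Growth Law for Outliers in Adam-Trained No-Op Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast outliers grow in a *no-op gate*: a trained vector $\theta\in\mathbb R^d$ that enters the loss only through its norm. Such a vector can switch off a Hopfield layer under either $\mathrm{Softmax}$ or $\mathrm{Softmax}_1$. For AdamW with learning rate $\eta$, weight decay $\lambda$ and initial coordinate scale $s$, we prove that the kurtosis after $t$ steps equals
$$T_t=\min\Big\{d,\ 1+\frac{\eta^2}{s^2}\min\Big(t,\frac1{\eta\lambda}\Big)\Big\}$$
up to constants and powers of $\log T_t$.

The main theorem is deterministic and holds at all times, for a fixed second-moment rate $\beta_2$ close to 1. It assumes a spread-out initialization, such as a Gaussian one, and small $\eta$, $\lambda$ and Adam stabilizer $\epsilon$. It also assumes gradients of steady size that point toward a slowly moving target norm outside a narrow band. A second theorem gives the same law for smooth losses with i.i.d. noise, started at a minimizer, in a limit $\eta\to0$, $\beta_2\to1$. In contrast, without weight decay, a steady gradient that always pushes outward drives the kurtosis to its minimum value 1. The mechanism is Ostwald ripening: Adam's lagging second moment lets large coordinates absorb small ones.

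## 1 Introduction

We address the growth of outliers during training. Outliers are coordinates far larger than the rest, and they obstruct low-bit quantization. Hu et al. (2024) measure them by kurtosis and infinity norm, and record the rise of the infinity norm during pretraining. Following Bondarenko et al. (2023), they attribute the rise to a gradient that never stops, since softmax cannot output an exact zero. Their Outlier-Efficient Hopfield layer uses $\mathrm{Softmax}_1$ (Miller, 2023) and lowers both metrics in experiments. Their theory concerns retrieval and generalization, so it leaves open why outliers grow, how fast, and what stops them.

We answer these three questions for the parameters that set the strength of a no-op, when these act only through their norm. Adam then moves all coordinates by nearly the same amount, but the inward and outward steps do not quite cancel. A coordinate of size $r$ loses an amount of order $\eta^2/r$ per step. The loss holds the norm in place, so the largest coordinates take up what the others lose.

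**Contributions.**

- We prove upper and lower bounds on the kurtosis and infinity norm of a no-op gate that match up to logarithms (Theorem 3.1). Under Assumption 3.1 and small $\eta,\lambda,\epsilon,1-\beta_2$, they hold for the discrete AdamW iterates at every step. No data distribution is assumed, and the constants do not depend on the width.
- We prove the same law for smooth losses with noise of fixed size, in a small learning rate limit (Theorem 3.2).
- We identify the cause in this model. A steady one-signed gradient makes the coordinates large but equal, and a shared second moment leaves the kurtosis unchanged (Proposition 3.1).
- We verify all assumptions for a Hopfield layer with a trained gate. The law is the same for $\mathrm{Softmax}$ and $\mathrm{Softmax}_1$ (Corollary 4.1).

## 2 No-Op Gates under Adam

Section 2.1 fixes notation, Section 2.2 defines the gate, and Section 2.3 derives its dynamics.

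### 2.1 Background

**Outlier Metrics.** We use $\|\theta\|_\infty$ and $\mathrm{Kurt}(\theta)=d\|\theta\|_4^4/\|\theta\|^4\in[1,d]$, where $\|\cdot\|$ is the Euclidean norm. We write $s=\|\theta_0\|/\sqrt d$.

**AdamW** (Kingma and Ba, 2015; Loshchilov and Hutter, 2019). Let $\beta_1,\beta_2\in[0,1)$, $\gamma=1-\beta_2$ and $\lambda,\epsilon\ge0$. The bias-corrected weights are $\alpha_{t,k}=\beta_1^k/\sum_{l=0}^t\beta_1^l$ and $\omega_{t,k}=\beta_2^k/\sum_{l=0}^t\beta_2^l$. Given gradients $g_t$, the update is
$$m_t=\sum_{k=0}^t\alpha_{t,k}g_{t-k},\qquad v_t=\sum_{k=0}^t\omega_{t,k}g_{t-k}^2,\qquad \theta_{t+1}=(1-\eta\lambda)\theta_t-\frac{\eta\, m_t}{\sqrt{v_t}+\epsilon}.$$
Operations act coordinatewise, and $0/0=0$.

### 2.2 Many Dimensions More

**Definition 2.1 (No-Op Gate).** A no-op gate is a parameter vector $\theta\in\mathbb R^d$ on which every training loss depends only through $\|\theta\|^2$. Its gradients have the form $g_t=c_t\theta_t$ with $c_t\in\mathbb R$.

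The data and the rest of the network, which may also be training, act on the gate only through the numbers $c_t$.

**Hopfield Layers.** Hu et al. append one no-op coordinate to their patterns. We append $d$ trained ones. Take a query $x$, memories $\xi_\mu$ with scalar values $u_\mu$, and logits $z_\mu=\langle\xi_\mu,x\rangle$. Extend the query to $(x,\theta)$.

- For $\mathrm{Softmax}_1(z)=e^z/(1+\sum_\mu e^{z_\mu})$, extend the memories to $(\xi_\mu,-\theta)$.
- For $\mathrm{Softmax}$, extend them to $(\xi_\mu,0)$ and add a no-op memory $(0,\theta)$ of value zero.

Both layers output
$$o(\theta)=\frac{\sum_\mu u_\mu e^{z_\mu}}{e^{\|\theta\|^2}+\sum_\mu e^{z_\mu}}.\tag{2.1}$$

**Normalization Layers.** Suppose a token $(x,\theta)$ passes through RMSNorm and only its $x$ part is read. The result is proportional to $x/\sqrt{\|x\|^2+\|\theta\|^2}$, so $\theta$ is again a gate.

**Remark 2.1 (Activations).** Let $\theta=W\phi$ be the activation of a token with fixed features $\phi$, and train $W$ with $\epsilon=0$. The gradient of $W_{ij}$ is $c_t\theta_i\phi_j$. Hence $\theta$ follows AdamW exactly, with $\eta$ replaced by $\eta\|\phi\|_1$ and $\eta\lambda$ unchanged.

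### 2.3 Coordinate Dynamics

Run scalar Adam, with unit learning rate, on the sequence $c_t$:
$$\mu_t=\sum_k\alpha_{t,k}c_{t-k},\quad w_t=\sum_k\omega_{t,k}c_{t-k}^2,\quad U_t=\frac{\mu_t}{\sqrt{w_t}},\quad X_0=0,\quad X_{t+1}=X_t-U_t.$$
With the probability weights $\pi_{t,k}=\omega_{t,k}c_{t-k}^2/w_t$, define
$$Z_t=\sum_k\pi_{t,k}X_{t-k}+\frac{\epsilon}{\eta\sqrt{w_t}},\qquad J_t=\frac1{\sqrt{w_t}}\sum_k\alpha_{t,k}c_{t-k}(X_{t-k}-Z_t).$$

Fix $K\ge2$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $K$ and $\beta_1$, while $C_\gamma$ and $O_\gamma(\cdot)$ may also depend on $\gamma$.

**Lemma 2.1 (Coordinate Dynamics).** Let $\beta_2\ge\max(\beta_1,1/2)$ and $\epsilon\le\eta$. Suppose $|c_u|\le K$, $w_u\ge1$ and $\lambda\|\theta_u\|_\infty\le1$ for all $u\le t$. Then every coordinate moves by $O_\gamma(\eta)$ at step $t$. If $r=|\theta_{t,i}|\ge C_\gamma\eta$, then
$$|\theta_{t+1,i}|=(1-\eta\lambda)r-\eta U_t-\frac{\eta^2J_t}{r}+O_\gamma\Big(\frac{\eta^3}{r^2}+\eta^2\lambda\Big),\qquad J_t=O_\gamma(1).\tag{2.2}$$

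*Proof.* See Appendix C.1. ∎

Neither $U_t$ nor $J_t$ depends on $i$. If $J_t$ is positive on average, small coordinates fall behind large ones.

## 3 Theoretical Analysis

### 3.1 Growth Law

**Assumption 3.1.** Let $d\ge4$ and $h\ge1$.

**(A1) Steady size.** For all $t$, $|c_t|\le K$ and $w_t\ge1$.

**(A2) Restoring sign.** There are targets $R_t\in[\|\theta_0\|,K\|\theta_0\|]$ with $|R_{t+1}-R_t|\le h\gamma\eta$ such that
$$c_t(\|\theta_t\|-R_t)\ge0\quad\text{whenever}\quad\big|\|\theta_t\|-R_t\big|\ge h\eta.$$

**(A3) Spread start.** We have $\mathrm{Kurt}(\theta_0)\le K$. The sorted magnitudes $r_1\ge\dots\ge r_d$ of $\theta_0$ satisfy $r_j-r_{2j}\ge K^{-1}s\sqrt{j/d}$ for $1\le j\le d/2$.

The unit in (A1) is arbitrary, since scaling the losses and $\epsilon$ together does not change the iterates. Inside the band of (A2), the signs may be adversarial. Gaussian initialization satisfies (A3) with probability at least $1-\zeta$, with $K$ depending only on $\zeta$ (Lemma B.2).

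Let $T_t$ be as in the abstract, with $1/0=\infty$, and let $\Lambda_t=1+\log T_t$.

**Theorem 3.1 (Growth Law).** There are constants $\gamma_0(K,\beta_1)>0$ and $\eta_0(K,\beta_1,\gamma)>0$ with the following property. Suppose Assumption 3.1 holds and
$$\gamma\le\gamma_0/h^2,\qquad \eta\le\eta_0s/\sqrt d,\qquad \lambda\le\eta/s^2,\qquad\epsilon\le\eta.$$
Then for every $t\ge0$ we have $\frac12\|\theta_0\|\le\|\theta_t\|\le2\sup_uR_u$ and
$$\frac{T_t}{C\Lambda_t^3}\le\mathrm{Kurt}(\theta_t)\le CT_t\Lambda_t,\qquad \frac sC\sqrt{\frac{T_t}{\Lambda_t}}\le\|\theta_t\|_\infty\le\|\theta_0\|_\infty+Cs\sqrt{T_t\Lambda_t}.\tag{3.1}$$

*Proof Sketch.* After an initial phase, (A2) confines $X_t$ to a range $O(h)$ over $1/\gamma$ steps. A random walk would travel $\gamma^{-1/2}\gg h$. Summation by parts then shows that $J_t$ averages to about $\frac{1+\beta_1}{2(1-\beta_1)}U_t^2$. By (2.2), gaps between coordinates expand until the smaller coordinate nearly vanishes. See Appendices C.2 and C.3 for the proof. ∎

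**Remark 3.1.** Up to logarithms, the kurtosis grows linearly in $\eta^2t$. Growth ends at the width $d$ or at the level $\eta/(\lambda s^2)$, whichever is smaller. Weight decay thus gives a ceiling independent of the width and the training length.

**Remark 3.2.** A uniform quantizer that covers all coordinates, with step proportional to $s$, needs $\log_2(\|\theta_t\|_\infty/s)+O(1)$ bits. Once $s\sqrt{T_t}\ge\|\theta_0\|_\infty$, this is $\frac12\log_2T_t+O(1+\log\Lambda_t)$. To leading order, each doubling of the training time costs half a bit until growth ends.

### 3.2 Smooth Losses with Persistent Noise

Condition (A2) lets noise reverse the gradient only near the target. The next theorem allows noise of any fixed size, at the price of a limit.

**Theorem 3.2 (Growth Law under I.I.D. Noise).** Let $\theta_0$ satisfy (A3) with $d\ge4$, and put $F_*=\|\theta_0\|^2$. Let $c_t=c(\|\theta_t\|^2,\chi_t)$ with $\chi_t$ i.i.d. For $F$ near $F_*$, assume that $c(F,\chi)$ is bounded and Lipschitz in $F$, uniformly in $\chi$, and that for some $\nu>0$
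$$(F-F_*)\,\mathbb E\,c(F,\chi)\ge\nu(F-F_*)^2,\qquad \mathbb E\,c(F_*,\chi)^2=1.$$
Run AdamW without bias correction from $m_{-1}=0$ and $v_{-1}=\theta_0^2$. Fix $\beta_1$, $\bar\tau>0$, $p\in(3/2,2)$, the ratio $\eta/\lambda\in[s^2,\infty]$, and $0<\epsilon\le\epsilon_0s$, where $\epsilon_0=\epsilon_0(K,d)$ is small enough. Set $\gamma=\eta^p$.

Then, with probability tending to 1 as $\eta\to0$, (3.1) holds for all $t\le\bar\tau/\eta^2$, with $C$ depending only on $K$.

*Proof.* See Appendix C.4. ∎

### 3.3 What Causes the Growth

**Proposition 3.1.**

(a) Assume (A1), $\gamma\le\gamma_0$, $\lambda=0$, $\epsilon\le\eta$ and $\min_i|\theta_{0,i}|\ge C_\gamma\eta$. If $c_t\le0$ for all $t$, then $\|\theta_t\|_\infty$ grows linearly in $t$ and $\mathrm{Kurt}(\theta_t)\to1$.

(b) Replace $v_t$ by its mean over the coordinates. Then for any sequence $c_t$, $\mathrm{Kurt}(\theta_t)=\mathrm{Kurt}(\theta_0)$ whenever $\theta_t\neq0$.

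*Proof.* See Appendix C.5. ∎

A steady outward gradient therefore explains large values in a gate, but not their concentration on a few coordinates. Concentration appears when the gate oscillates around its target.

## 4 A Case Study on the Outlier-Efficient Hopfield Layer

Fix $\beta_1$, radii $0<R^\circ\le R$, and $\zeta>0$. Fix finitely many examples for (2.1), each with $\sum_\mu u_\mu e^{z_\mu}\ne0$. Each label is the output at $\|\theta\|=R$ plus noise. Draw $\theta_0$ uniformly from the sphere of radius $R^\circ$ in $\mathbb R^d$, $d\ge4$, and train $\theta$ on one example per step. Constants in this section depend on these fixed objects, but not on $d$.

**Corollary 4.1.** With probability at least $1-\zeta$ over $\theta_0$, the following hold for both $\mathrm{Softmax}$ and $\mathrm{Softmax}_1$.

(a) Use the absolute error, with a one-sided derivative at ties. Allow any order of examples and any label noise of size at most $H\eta$, where $H\ge1$. If $\gamma\le1/(CH^2)$, $\eta\le1/(C_\gamma d)$, $\lambda\le\eta/s^2$ and $\epsilon\le\eta/C$, then (3.1) holds for all $t$.

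(b) Use the squared error, i.i.d. examples and $R^\circ=R$. Let the label noise be i.i.d., independent of the examples, bounded, centered and of positive variance. Then Theorem 3.2 applies after a constant rescaling of the loss.

*Proof.* See Appendix C.5. ∎

## 5 Conclusion and Discussion

Under our assumptions, outliers in a no-op gate grow at a rate set by the learning rate, and stop at a level set by weight decay or by the width. Replacing $\mathrm{Softmax}$ by $\mathrm{Softmax}_1$ does not change this law for a trained gate. This is compatible with the measurements of Hu et al., because $\mathrm{Softmax}_1$ may reduce how much a network relies on such gates.

**Limitation and Future Work.** We do not prove a growth law for all weights of a transformer. The proofs use the radial form $g_t=c_t\theta_t$. They do not cover coordinates that also carry content, or independently initialized query and key vectors. We have not optimized the logarithms or the thresholds $\gamma_0,\eta_0$, and we report no experiments.

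---

# Supplementary Material

## A Related Works

**Outliers and Optimizers.** Elhage et al. (2023) suggest Adam as the source of privileged coordinates. He et al. (2024) find that large diagonal adaptive learning rates increase kurtosis. Kaul et al. (2024) use $\mathrm{Softmax}_1$ against attention sinks and a rotated Adam against outliers. Ahmadian et al. (2023) report that weight decay helps quantization, and Kumar et al. (2024) that longer training harms it. These findings are mainly empirical. Singh (2026) and Kim (2026) study Adam's failure to respect parameter symmetries. Proposition 3.1(b) is an instance of the familiar equivariance argument.

**Theories of Sinks and of Adam.** Ran-Milo (2026) proves that some tasks force attention sinks, and Varre et al. (2026) show that gradient flow polarizes softmax outputs. Closest to our work, Li, Wen and Lyu (2025) derive Adam's slow motion near a manifold of minimizers. Under label noise they identify the regularizer $\mathrm{tr}(\mathrm{Diag}(\nabla^2L)^{1/2})$ and show that it can favor sparsity. The $1/r$ drift in Theorem 3.2 agrees with that regularizer. Cohen et al. (2024) derive related drifts from oscillation by a heuristic averaging. To our knowledge, no earlier work bounds outlier size from both sides as a function of training time. The scale $\sqrt{\eta/\lambda}$ is known as the typical size of noise-driven weights (Kosson et al., 2024). Here the norm is held in place, and only a few coordinates can reach that scale.

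**Ostwald Ripening.** The equation $\dot r_i=y(t)-1/r_i$ is a classical model of grain growth (Lifshitz and Slyozov, 1961; Wagner, 1961; Hillert, 1965). For such models, Dai and Pego (2005) prove time-averaged upper bounds on coarsening, and Conlon (2010) proves two-sided bounds for a class of initial data. The spreading of trajectories is a standard feature of these models. Lemma C.1 uses it for finitely many particles, with a decay term, adversarial errors and only approximate conservation of mass.

## B Supplementary Backgrounds

Throughout the proofs, $\gamma_0\le\min(1-\beta_1,1/2)$ is chosen first and $\eta_0$ afterwards. For $t\ge1$,
$$\mu_t=\mu_{t-1}+\alpha_{t,0}(c_t-\mu_{t-1}),\qquad w_t=w_{t-1}+\omega_{t,0}(c_t^2-w_{t-1}),\tag{B.1}$$
and $\alpha_{t,0}\ge1-\beta_1$. For $t\ge1/\gamma$ we have $\omega_{t,k}\le2\gamma\beta_2^k$ and $\alpha_{t,0}=1-\beta_1+O(\gamma)$. Under (A1), $1\le w_t\le K^2$ and $|U_t|\le K$. Put $n=1+\lceil\gamma^{-1}\log(2K^2)\rceil$.

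**Lemma B.1 (Scalar Adam Keeps Moving).** Assume (A1).

(a) Over any $n$ consecutive times, $\sum U_t^2\ge n/C$.

(b) If $c_t\ge0$ on $k$ consecutive times, then over those times $\sum U_t\ge(k-n)_+/C-C$. The mirror statement holds for $c_t\le0$.

*Proof.* (a) Let $t$ be the last of these times. Lags $k\ge n-1$ contribute at most $K^2\beta_2^{n-1}\le1/2$ to $w_t\ge1$. Hence $\sum_{k<n-1}c_{t-k}^2\ge1/(4\gamma)$. By (B.1), $|c_u|\le C(|U_u|+|U_{u-1}|)$, which gives (a).

(b) By (B.1), the negative part of $\mu_t$ shrinks by a factor at most $\beta_1$ per step. So $\sum U_t\ge\sum|U_t|-C\ge K^{-1}\sum U_t^2-C$. Apply (a). ∎

**Lemma B.2 (Random Starts Are Spread).** For each $\zeta>0$ there is $K$ such that, for all $d\ge4$, a vector with uniformly random direction satisfies (A3) with probability at least $1-\zeta$.

*Proof.* Condition (A3) is scale invariant, so take standard Gaussian coordinates. By Markov's inequality, $s^2$, $s^{-2}$ and $\|\theta_0\|_4^4/d$ are at most some $K'(\zeta)$ with probability at least $1-\zeta/2$. This bounds the kurtosis and gives $r_j\le\sqrt{K'd/j}$.

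Let $\Psi(r)=-\log\mathbb P(|\theta_{0,1}|>r)$, so that $\Psi'(r)\le1+r$. By Rényi's representation of exponential order statistics, $\Psi(r_j)-\Psi(r_{2j})=\sum_{k=j}^{2j-1}e_k/k$ with $e_k$ i.i.d. standard exponential. This sum is at most $x$ with probability at most $(2jx)^j/j!\le(2ex)^j$. For small $x=x(\zeta)$, these probabilities add up to at most $\zeta/2$. On the remaining event, $r_j-r_{2j}\ge x/(1+r_j)$ for all $j\le d/2$, which gives (A3). ∎

## C Proofs of Main Text

We take $s=1$, by replacing $(\theta,\eta,\lambda,\epsilon,R_t)$ with $(\theta/s,\eta/s,\lambda s,\epsilon/s,R_t/s)$.

### C.1 Lemma 2.1

Fix a coordinate and drop its index. By Cauchy–Schwarz,
$$m_t^2\le v_t\sum_k\frac{\alpha_{t,k}^2}{\omega_{t,k}}\le\frac{v_t}{\gamma(1-\beta_1)}.$$
Also $\eta\lambda|\theta_t|\le\eta$. So every step up to time $t$ has size at most $C_\gamma\eta$.

By symmetry, let $\theta_t=r>0$. Put $\delta_k=\theta_{t-k}-r$, so $|\delta_k|\le C_\gamma\eta k$. The weights $\alpha_{t,k}\le\beta_1^k$ and $\pi_{t,k}\le K^2\beta_2^k$ have first and second moments $O_\gamma(1)$. Hence
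$$m_t=r\mu_t+\sum_k\alpha_{t,k}c_{t-k}\delta_k,\qquad \sqrt{v_t/w_t}=r+\sum_k\pi_{t,k}\delta_k+O_\gamma(\eta^2/r),$$
and therefore
$$\frac{m_t}{\sqrt{v_t}+\epsilon}=U_t+\frac1r\Big[\frac{\sum_k\alpha_{t,k}c_{t-k}\delta_k}{\sqrt{w_t}}-U_t\Big(\sum_k\pi_{t,k}\delta_k+\frac\epsilon{\sqrt{w_t}}\Big)\Big]+O_\gamma\Big(\frac{\eta^2}{r^2}\Big).\tag{C.1}$$
The bracket is $O_\gamma(\eta)$, so the step equals $-\eta U_t+O_\gamma(\eta^2/r+\eta\lambda r)$.

For $k\le r/(2C_\gamma\eta)$ we have $\theta_{t-k}\in[r/2,3r/2]$. The same estimate thus holds at those earlier times, and
$$\delta_k=\eta(X_{t-k}-X_t)+O_\gamma\big(k^2(\eta^2/r+\eta\lambda r)\big).$$
For larger $k$ this is also true, because both $\delta_k$ and $\eta(X_{t-k}-X_t)$ are $O_\gamma(\eta k)=O_\gamma(\eta^2k^2/r)$. So the bracket in (C.1) equals $\eta J_t+O_\gamma(\eta^2/r+\eta\lambda r)$, which gives (2.2). Finally, $|X_{t-k}-X_t|\le Kk$ gives $J_t=O_\gamma(1)$. ∎

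### C.2 A Ripening Lemma

In this subsection, constants depend only on $L$.

**Lemma C.1.** Let $L\ge2$, $d\ge4$, $0<\Delta\le1\le P\le\infty$, $\kappa=\Delta/P$ and $0<\delta\le\delta_0(L)/\sqrt d$, with $\delta_0$ small enough. Suppose $x^0,\dots,x^{\bar k}\in[0,\infty)^d$ satisfy the following.

1. $\sqrt d/2\le\|x^k\|\le L\sqrt d$ for all $k$.
2. $\|x^0\|_4^4\le Ld$, and the sorted entries of $x^0$ obey $r^0_j-r^0_{2j}\ge L^{-1}\sqrt{j/d}$ for $j\le d/4$.
3. Every entry changes by at most $\delta$ per step. There are $y_k\in\mathbb R$ and $a_k\in[\Delta/L,L\Delta]$ such that, whenever $r=x_i^k\ge\delta$,
$$\big|x_i^{k+1}-(1-\kappa)r-y_k+a_k/r\big|\le\delta(a_k/r^2+\kappa).$$

Put $T=\min\{d,1+\min(\bar k\Delta,P)\}$ and $\Lambda=1+\log T$. Then every $x$ with $\|x-x^{\bar k}\|_\infty\le\delta$ satisfies
$$\frac T{C\Lambda^3}\le\mathrm{Kurt}(x)\le CT\Lambda,\qquad \frac1C\sqrt{T/\Lambda}\le\|x\|_\infty\le\|x^0\|_\infty+C\sqrt{T\Lambda}.$$

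*Proof.* Let $r_1\ge\dots\ge r_d$ be the sorted entries at the current step, so $r_j\le L\sqrt{d/j}$. They also change by at most $\delta$ per step. The maps
$$r\mapsto(1-\kappa)r+y_k-a_k/r\pm\delta(a_k/r^2+\kappa)$$
are nondecreasing on $[2\delta,\infty)$, and an entry below $2\delta$ ends below $3\delta$. So the inequality in hypothesis 3 holds for every sorted entry $r_j\ge4\delta$.

Put $\ell=32\delta$. For $i<j$ with $r_j\ge\ell$, the gap $D=r_i-r_j$ is updated to $D'$ with
$$\Big|D'-(1-\kappa)D-\frac{a_kD}{r_ir_j}\Big|\le2\delta\Big(\frac{a_k}{r_j^2}+\kappa\Big).\tag{C.2}$$
If also $D\ge\ell$, then $Dr_j/r_i\ge\ell/2$. It follows that
$$r_j\ge\ell,\quad D\ge\ell,\quad r_ir_j\le\frac P{4L}\qquad\Longrightarrow\qquad D'\ge D\Big(1+\frac{a_k}{2r_ir_j}\Big).\tag{C.3}$$
Indeed, the terms $\kappa D$, $2\delta a_k/r_j^2$ and $2\delta\kappa$ are at most $1/4$, $1/8$ and $1/64$ times $a_kD/(r_ir_j)$.

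**Step 1: Extinction.** Let $4\le d/j\le P/(4L^3)$. Then $r_jr_{2j}\le L^2d/j\le P/(4L)$. The gap $r_j-r_{2j}$ starts at or above $L^{-1}\sqrt{j/d}\ge\ell$ and never exceeds $L\sqrt{d/j}$. By (C.3), it grows by a factor at least $1+\Delta j/(2L^3d)$ per step while $r_{2j}\ge\ell$. Hence, for a suitable $C_1$,
$$k\Delta\ge C_1(d/j)\log(d/j)\quad\Longrightarrow\quad r_{2j}<\ell\text{ at some step }k'\le k.\tag{C.4}$$

**Step 2: A floor.** Let $B=C_2\sqrt{T\Lambda}$, with $C_2\ge1$ chosen in Step 3. Let $j_*=\lceil c_0d/B^2\rceil$, where $c_0>0$ satisfies $(c_0L)^{1/4}+\sqrt{c_0}\le1/8$. We prove by induction that at every step
$$r_i-r_{j_*}\le r_i^0+B\qquad\text{for all }i<j_*.\tag{C.5}$$
This is true at step 0. Assume it through step $k$. We claim that at step $k$,
$$r_{j_*}\ge\rho_k/C,\qquad\text{where }\rho_k^2=\max\{1,\min(k\Delta,T)/\Lambda\},\tag{C.6}$$
with $C$ independent of $C_2$.

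By Cauchy–Schwarz and hypothesis 2, the vector $(r_i^0+B)_{i<j_*}$ has norm at most $\sqrt d/8$. Suppose that at some step up to $k$ we have $r_i<\ell$ for all $i>M$. Then
$$\sqrt d/2\le\sqrt M\,r_{j_*}+\sqrt d/8+\ell\sqrt d,\qquad\text{so}\qquad r_{j_*}\ge\tfrac14\sqrt{d/M}.\tag{C.7}$$
Taking $M=d$ shows that $r_{j_*}\ge1/4$ through step $k$.

Let $j=\lceil C_3d/\rho_k^2\rceil$, where $C_3=\max(C_1,8L^3)$. Since $\rho_k^2\le d$, we have $\rho_k^2/(2C_3)\le d/j\le\rho_k^2/C_3$. If $d/j<4$, then $\rho_k$ is bounded and (C.6) holds.

Otherwise $\rho_k^2=\min(k\Delta,T)/\Lambda$. As $T\le2P$, (C.4) applies. Let $k'\le k$ be the last step with $r_{2j}<\ell$, and put $f=\frac18\sqrt{d/(2j)}$. By (C.7), $r_{j_*}\ge2f$ at step $k'$, so $j_*<2j$. If $k'=k$, (C.6) follows.

If $k'<k$, the gap $D=r_{j_*}-r_{2j}$ is at least $2f-\ell-2\delta\ge f$ at step $k'+1$. From that step through step $k$ we have $r_{2j}\ge\ell$. Whenever $D\in[f,2f]$, we have $r_{j_*}r_{2j}\le L^2d/j$, so $D$ increases by (C.3). Whenever $D>2f$, it falls by at most $2\delta$. Hence $r_{j_*}\ge D\ge f$ at step $k$. This proves (C.6).

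**Step 3: A ceiling.** If $T=d$, then $j_*=1$ and (C.5) is vacuous. Otherwise $\min(\bar k\Delta,P)\le T$. Let $k<\bar k$ and $i<j_*$. By (C.2) and (C.6), the gap $D=r_i-r_{j_*}$ satisfies $D'\le(1-\kappa)D+C\Delta/\rho_l+\kappa$ at each step $l\le k$. So at step $k+1$,
$$D\le r_i^0+1+C\sum_{l\le k}(1-\kappa)^{k-l}\frac\Delta{\rho_l}.$$
The terms with $l\Delta\le T$ sum to at most $1+\int_0^T\sqrt{\Lambda/\tau}\,d\tau=1+2\sqrt{T\Lambda}$. The others sum to at most $\min(\bar k\Delta,P)\sqrt{\Lambda/T}\le\sqrt{T\Lambda}$. A large enough $C_2$ closes the induction.

**Step 4: The bounds.** At step $\bar k$, (C.6) gives $r_{j_*}\ge\sqrt{T/\Lambda}/C$. Therefore $\sum_ir_i^4\ge j_*r_{j_*}^4\ge dT/(C\Lambda^3)$.

Also $r_{j_*}\le L\sqrt{d/j_*}\le CB$. By (C.5), $r_1\le r_1^0+CB$ and
$$\sum_ir_i^4\le\sum_{i<j_*}(r_i^0+CB)^4+r_{j_*}^2L^2d\le CdB^2.$$
A perturbation of size $\delta$ changes only the constants. ∎

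### C.3 Theorem 3.1

Write $N_t=\|\theta_t\|$ and $\bar R=\sup_tR_t\le K\sqrt d$. Note that $\eta\lambda\le\eta^2$ and $h\le\gamma^{-1/2}$. The next two lemmas assume the hypotheses of the theorem.

**Lemma C.2 (Confinement).** For all $t$, $\sqrt d/2\le N_t\le2\bar R$. There is $t_1\le C/\eta$ such that
$$|X_{t'}-X_t|\le Ch\big(1+\gamma(t'-t)\big)\qquad(t'\ge t\ge t_1).\tag{C.8}$$
Let $t_0=t_1+\lceil\gamma^{-2}\rceil$. Then $|\theta_{t,i}|\le|\theta_{0,i}|+C$ for $t\le t_0$. The sorted magnitudes at time $t_0$ satisfy $r_j-r_{2j}\ge\sqrt{j/d}/(2K)$ for $j\le d/4$.

*Proof.* We work up to the first exit of $N_t$ from $[\sqrt d/2,2\bar R]$, and show that no exit occurs. Before the exit, $\lambda\|\theta_t\|_\infty\le2K\eta_0\le1$, so Lemma 2.1 applies. It gives, for small and large coordinates alike,
$$\theta_{t+1,i}^2-\theta_{t,i}^2=-2\eta U_t|\theta_{t,i}|+O_\gamma(\eta^2+\eta\lambda\theta_{t,i}^2).$$
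With $S_t=\|\theta_t\|_1\ge\sqrt d/2$, we obtain
$$N_{t+1}^2-N_t^2=-2\eta U_tS_t+O_\gamma(d\eta^2),\qquad S_{t+1}/S_t=1+O_\gamma(\eta_0).$$
So $E_t=(N_t^2-R_t^2)/(2\eta S_t)$ satisfies
$$E_{t+1}=\big(1+O_\gamma(\eta_0)\big)\big(E_t-U_t+O(h\gamma)\big).\tag{C.9}$$
Since $|N_t-R_t|\ge\eta|E_t|/(3K)$, (A2) gives $c_tE_t\ge0$ whenever $|E_t|\ge3Kh$.

*Initial phase.* We have $E_0\le0$. Let $t_1$ be the first time with $E_t\ge-3Kh$. Before $t_1$ we have $N_t<R_t$ and $c_t\le0$. By Lemma B.1, $X_t\ge(t-n)_+/C-C$ for $t\le t_1$. Hence $X_t\ge-C_\gamma$ for $t\le t_0$.

Let $C_4$ be a large constant and $t\le\min(t_0,2C_4/\eta)$. For $|\theta_{0,i}|\ge1/(4K)$, induction on (2.2) gives
$$|\theta_{t,i}|=(1-\eta\lambda)^t|\theta_{0,i}|+\eta X_t+O_\gamma(\eta),\qquad(1-\eta\lambda)^t=1-O(\eta).\tag{C.10}$$
Indeed, these coordinates stay above $1/(8K)$, so each step adds an error $O_\gamma(\eta^2)$. Every other coordinate is at most $1/(4K)+\eta X_t+O_\gamma(\eta)$. To see this, sum (2.2) from its last visit below $1/(4K)$.

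The coordinates in (C.10) carry at least $63/64$ of the initial squared norm, so $N_t>\sqrt d/2$ in this phase. Also $N_t\le\bar R+O_\gamma(\eta\sqrt d)<2\bar R$. By (A3), the $\lfloor d/2\rfloor$ largest initial magnitudes are at least $1/(2K)$. If $t_1>C_4/\eta$, then (C.10) would give $N_t>K\sqrt d$ before $t_1$. Hence $t_1\le C_4/\eta$, and (C.10) holds through $t_0$.

The small coordinates cannot overtake the top half, so (C.10) also holds for the top $\lfloor d/2\rfloor$ sorted magnitudes. Since $\eta\le\eta_0/\sqrt d$, the last two claims of the lemma follow.

*Later times.* By (C.9), $|E_{t_1}|\le Ch$. While $|E_t|\le\gamma^{-2}$, a small enough $\eta_0$ turns (C.9) into
$$E_{t+1}=E_t-U_t+O(h\gamma).\tag{C.11}$$
An excursion of $E_t$ above $3Kh$ starts below $Ch$, and $c_t\ge0$ during it. By Lemma B.1(b), its height after $k$ steps is at most $Ch-(k-n)_+/C+Ch\gamma k$. This is at most a constant times $h$, because $n\gamma\le C$ and $h\gamma\le\gamma_0$. Negative excursions are symmetric.

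Thus $|E_t|\le Ch\le\gamma^{-2}$ for all $t\ge t_1$. This gives $|N_t-R_t|\le Ch\eta\sqrt d\le Ch\eta_0$, so no exit occurs. Summing (C.11) gives (C.8). ∎

**Lemma C.3 (Positive Drift).** Over any $n$ consecutive times $t\ge t_0$,
$$\sum J_t=\frac{1+\beta_1}{2(1-\beta_1)}\sum U_t^2+O(h^2)\ \in\ [n/C,\,Cn].$$

*Proof.* For $t\ge t_0-1$ and $k\le t$ we have $|X_{t-k}-X_t|\le Ch(1+\gamma k)^2$. This follows from (C.8) if $t-k\ge t_1$. Otherwise $k\ge\gamma^{-2}$, and $Kk\le K(\gamma k)^2$.

Put $V_t=X_t-Z_t$. Since $\pi_{t,k}\le2K^2\gamma\beta_2^k$, both $V_t$ and $J_t$ are $O(h)$. The average $\bar X_t=\sum_k\pi_{t,k}X_{t-k}$ obeys $\bar X_{t+1}=\bar X_t+\pi_{t+1,0}(X_{t+1}-\bar X_t)$. Also $w_{t+1}/w_t=1+O(\gamma)$. Hence
$$Z_{t+1}-Z_t=O(\gamma h),\qquad V_{t+1}=V_t-U_t+O(\gamma h).\tag{C.12}$$
The definition of $J_t$ gives the exact recursion
$$\sqrt{w_t}J_t=(1-\alpha_{t,0})\big[\sqrt{w_{t-1}}J_{t-1}-\mu_{t-1}(Z_t-Z_{t-1})\big]+\alpha_{t,0}c_tV_t.$$
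Eliminating $c_t$ with (B.1), we get
$$J_t-\beta_1J_{t-1}=(U_t-\beta_1U_{t-1})V_t+O(\gamma h).\tag{C.13}$$
By (C.12),
$$2U_tV_t=U_t^2+V_t^2-V_{t+1}^2+O(\gamma h^2),\qquad U_{t-1}V_t=U_{t-1}V_{t-1}-U_{t-1}^2+O(\gamma h).$$
Insert these in (C.13) and sum. Since $n\gamma\le C$, all errors and boundary terms total $O(h^2)$. Therefore
$$(1-\beta_1)\sum J_t=\Big(\frac{1-\beta_1}2+\beta_1\Big)\sum U_t^2+O(h^2).$$
Finally, $h^2\le\gamma_0n$, and $n/C\le\sum U_t^2\le K^2n$ by Lemma B.1. ∎

*Proof of Theorem 3.1.* The norm bound is part of Lemma C.2. For $t\le t_0$ we have $T_t\le2$, and the same lemma gives (3.1).

For later times, let $x_i^k=|\theta_{t_0+kn,i}|$, $\Delta=n\eta^2$ and $P=\eta/\lambda$. Let $y_k=-\eta\sum U_t$ and $a_k=\eta^2\sum J_t$, with sums over the $k$-th block of $n$ steps. Within a block, each coordinate moves by $O_\gamma(\eta)$. For $r=x_i^k\ge C_\gamma\eta$, summing (2.2) therefore gives
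$$x_i^{k+1}=(1-n\eta\lambda)r+y_k-a_k/r+O_\gamma(\eta^3/r^2+\eta^2\lambda).$$
By Lemmas C.2 and C.3, the hypotheses of Lemma C.1 hold with $L=C$ and $\delta=C_\gamma\eta\le C_\gamma\eta_0/\sqrt d$. Apply it with $\bar k=\lfloor(t-t_0)/n\rfloor$. Since $0\le\eta^2t-\bar k\Delta\le1$, we have $T\le T_t\le2T$, and (3.1) follows. ∎

### C.4 Theorem 3.2

Here $C$ and $O(\cdot)$ may depend on everything held fixed as $\eta\to0$. Estimates are uniform over $t\le\bar\tau/\eta^2$. Fix $p'\in(3/2,p)$, and use blocks of length $n=\lceil\eta^{-p'}\rceil$. With $\Delta=n\eta^2$, we have $\gamma n\to0$, $\Delta\to0$, and $\Delta/\sqrt\eta\to\infty$ at a polynomial rate. Coordinates that start at zero stay there, and we ignore them.

We work up to the first time $t_*$ at which $F_t=\|\theta_t\|^2$ leaves a small fixed neighborhood of $F_*$, or some ratio $v_{t-1,i}/\theta_{t,i}^2$ leaves $[1/2,2]$. Before $t_*$, the denominator $q_{t,i}=\sqrt{v_{t,i}}+\epsilon$ lies in $[\epsilon,C]$ and changes by $O(\gamma)$ per step. By induction, $|m_{t,i}|\le C|\theta_{t,i}|$, so relative steps are $O(\eta)$.

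**Step 1: Expansion.** Let $\alpha_k=(1-\beta_1)\beta_1^k$ and $\mu_t=\sum_{k\le t}\alpha_kc_{t-k}$. Then $m_{t,i}/\theta_{t,i}=\mu_t+O(\eta)$, and so
$$\frac{\theta_{t-k,i}}{\theta_{t,i}}=1+\frac\eta{q_{t,i}}\sum_{l=1}^k\mu_{t-l}+O(\eta^2k^2e^{C\eta k}).$$
Substituting this into $m_{t,i}$ gives
$$\log\frac{\theta_{t+1,i}}{\theta_{t,i}}=-\frac{\eta\mu_t}{q_{t,i}}-\frac{\eta^2Q_t}{q_{t,i}^2}-\eta\lambda+O(\eta^3),\qquad Q_t=\frac{\mu_t^2}2+\sum_{k\le t}\alpha_kc_{t-k}\sum_{l=1}^k\mu_{t-l}.\tag{C.14}$$

**Step 2: The norm.** Let $A_t=2\sum_i\theta_{t,i}^2/q_{t-1,i}$. It is determined before $\chi_t$ is drawn, lies in $[1/C,C]$, and changes by $O(\eta)$ per step. Put
$$W_t=F_t-F_*-\frac{\eta\beta_1}{1-\beta_1}A_t\mu_{t-1}.$$
Then $W_0=0$ and $W_{t+1}=W_t-\eta A_tc_t+O(\eta^2)$. For even $k$, the restoring condition and Young's inequality give
$$\mathbb E[W_{t+1}^k\mid\chi_0,\dots,\chi_{t-1}]\le(1-\eta/C)W_t^k+C_k\eta^{1+k/2}\qquad(t<t_*).$$
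Hence $\mathbb E[W_t^k;\,t\le t_*]\le C_k\eta^{k/2}$. Take $k$ large and use a union bound. With probability tending to 1, $|F_t-F_*|\le\Delta$ for all $t\le t_*$.

**Step 3: Averages.** On this event, $c_t=c_t^*+O(\Delta)$, where the $c_t^*=c(F_*,\chi_t)$ are bounded, i.i.d., centered and of variance 1. When computed from $c^*$, $Q_t$ has mean
$$\tfrac12\sum_{k\le t}\alpha_k^2+\sum_{j<k\le t}\alpha_j\alpha_k=\tfrac12(1-\beta_1^{t+1})^2.$$
Changing one $c^*_u$ changes a block sum of $Q_t$ by $O(1)$, and the effect decays geometrically for $u$ before the block. By the bounded differences inequality, all block averages of $Q_t$ are $\frac12+o(1)$ with probability tending to 1. In the same way, $\beta_2^{t+1}+\gamma\sum_{k\le t}\beta_2^kc_{t-k}^2=1+o(1)$ for all $t<t_*$. We assume these events from now on.

**Step 4: Blocks.** In a block starting at $t'$, let $Y_t=-\eta\sum_{u=t'}^{t-1}\mu_u$ and $Y^*=\max_t|Y_t|$. Summation by parts in (C.14) gives
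$$\log(\theta_{t,i}/\theta_{t',i})=Y_t/q_{t',i}+O(\gamma nY^*+\Delta).$$
If $Y^*$ exceeded a large multiple of $\Delta$, then at the maximizing time all coordinates would have grown, or all shrunk, by a logarithmic amount at least $Y^*/C$. This contradicts $|F_t-F_{t'}|\le2\Delta$. So $Y^*=O(\Delta)$.

It follows that $|\log(\theta_{t-k,i}/\theta_{t,i})|\le C(\Delta+\eta^2k)$. Since $\eta^2=o(\gamma)$, Step 3 yields $v_{t,i}/\theta_{t,i}^2=1+o(1)$. Thus $t_*$ lies beyond the horizon.

Let $P=\eta/\lambda$, and let $y$ be the final value of $Y_t$ in a block. By (C.14), that block maps a magnitude $r$ to $r'$ with
$$(r+\epsilon)\log\frac{r'}r=y-\frac\Delta{2(r+\epsilon)}-\frac\Delta P(r+\epsilon)+o(\Delta).$$
The left side is the increment of $r+\epsilon\log r$, up to $O(\Delta^2)$.

Put $x=(r+\epsilon\log r)_+$, which is nondecreasing and 2-Lipschitz in $r$. Let $\delta$ be a large absolute multiple of $\epsilon\log(d/\epsilon)$, so that $|x-r|+\epsilon\le\delta/10$. For small $\epsilon_0$ and $\eta$, the vectors $x$ at block times satisfy the hypotheses of Lemma C.1, with $a_k=\Delta/2$ and $L$ depending only on $K$. That lemma gives (3.1). ∎

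### C.5 Proposition 3.1 and Corollary 4.1

*Proof of Proposition 3.1.* (a) Since $c_t\le0$, each coordinate keeps its sign and its magnitude never decreases. Lemma B.1 gives $t/C-C_\gamma\le X_t\le Kt$. By (2.2), the increments of $|\theta_{t,i}|$ and $\eta X_t$ differ by $O_\gamma(\eta^2/|\theta_{t,i}|)$. This is at most $\eta/(2C)$ when the constant in the hypothesis is large, so every coordinate grows linearly. Summing again,
$$|\theta_{t,i}|=|\theta_{0,i}|+\eta X_t+O_\gamma(\eta\log(2+t)).$$
All ratios $|\theta_{t,i}|/|\theta_{t,j}|$ therefore tend to 1.

(b) By induction, $m_t$ and $\theta_t$ are scalar multiples of $\theta_0$. ∎

*Proof of Corollary 4.1.* Lemma B.2 gives (A3). On the ball $\|\theta\|\le2R$, each output (2.1) is smooth and strictly monotone in $F=\|\theta\|^2$. Moreover, $|\partial o/\partial F|$ lies between two positive constants there.

(a) We have $|c_t|=2|\partial o/\partial F|$, so (A1) holds on this ball after rescaling. The noiseless residual has size at least $\big|\|\theta\|-R\big|/C$. It exceeds the label noise once $\big|\|\theta\|-R\big|\ge2CH\eta$, which gives (A2) with $R_t=R$ and $h=2CH$. Outside the ball, redefine $c_t=1$. Theorem 3.1 applies to the modified run and shows that it never leaves the ball. The two runs therefore coincide.

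(b) Let $o_*$ be the noiseless label. Then $\mathbb E\,c(F,\chi)=2\,\mathbb E[(o-o_*)\,\partial o/\partial F]$, which satisfies the restoring condition at $F_*=R^2$. The label noise makes $\mathbb E\,c(F_*,\chi)^2$ positive, and a rescaling makes it 1. ∎
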